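# A Short Proof of Convergence for a Relaxation Method in Binary Image Restoration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bergounioux and Haddou proposed a smooth relaxation of binary constraints and proved its convergence. We give a short proof, valid for every continuous objective, that uses no auxiliary problem and no subsequence. It shows that relaxed global minimizers approach the set of binary minimizers, and that rounding them gives exact minimizers once the parameter is small. An example shows that convergence to a single point can fail when the binary minimizer is not unique. We obtain the same convergence for the penalized problem when the weight tends to infinity, and exactness if, in addition, the objective is Lipschitz and the penalty is concave.

*Keywords:* Binary optimization, relaxation, rounding, exact penalization

## 1. Introduction

Recovering an axially symmetric object with holes from one blurred, noisy radiograph leads, after discretization, to minimizing a function over $\{0,1\}^N$. Bergounioux and Haddou [1] replace the binary constraint by

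$$0\le u_i\le 1,\qquad \theta_r(u_i)+\theta_r(1-u_i)\le 1,$$

where $\theta_r$ is nondecreasing and tends to the unit step as $r\to0$. The main theorem on this method, [1, Theorem 3.3], says that relaxed solutions exist and converge to a binary solution. Convergence is proved there along subsequences, and Section 5.1 shows that the statement must be read in this way.

The proof in [1] introduces a third problem, with constraints $u_i(1-u_i)\le\varepsilon$. It compares the feasible sets by contradiction, proves convergence for the third problem, and then passes to the limit in the relaxed one. Each of these steps extracts a subsequence. Related comparisons are used for optimal control in [7].

Two shorter routes are implicit in earlier work. The last step of the proof in [1] can be detached from the first two. Alternatively, one can start from Haddou's observation [4, Lemma 3.1] that, for small $r$, the inequality $\theta_r(x)+\theta_r(y)\le1$ forces $\min(x,y)$ to be small. Either way, one extracts a limit point and checks that it is feasible and optimal.

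Here we keep Haddou's observation, whose one-line proof is included, and remove the limit argument. For a fixed small $r$, a relaxed solution is close to a vertex of the cube. That vertex must be optimal, because the objective is too large near the others. This is the whole proof. The saving is substantial compared with the published proof and modest compared with the two shorter routes. The argument also gives an explicit condition on $r$ under which rounding is exact. Rounding appears in [1, Section 5.3.4] as a numerical device, and the gap between optimal and nonoptimal vertices is used in [1, Theorem 2.1] to smooth the objective.

Section 2 fixes the notation and Section 3 proves the main theorem. Section 4 proves the two companion results on penalization, [1, Theorems 4.3 and 4.7], under weaker assumptions. Section 5 gives examples that delimit the statements.

## 2. The binary problem

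### 2.1. The discrete model

The restoration functional of [1] is

$$F(u)=\frac12\|Hu-u_d\|_2^2+\lambda\Phi(u), \tag{1}$$

where $H$ is the blurred projection matrix, $u_d$ is the observed image and $\Phi$ is the discrete total variation or a smooth approximation of it. In both cases $F$ is Lipschitz on bounded sets.

### 2.2. An abstract setting

Set $Q=[0,1]^N$ and $\mathbf C=\{0,1\}^N$. Throughout, $F:Q\to\mathbb R$ is any continuous function, and *solution* means global minimizer. Consider

$$(\mathcal P)\qquad \min\{F(u)\mid u\in\mathbf C\},$$

with optimal value $m$ and solution set $\mathcal S$. The additional variable $v$ of [1] always equals $1-u$, so we omit it.

For $u\in Q$, let $[u]\in\mathbf C$ be obtained by rounding each coordinate to the nearest integer, with $1/2$ rounded down. Thus

$$|u_i-[u]_i|=\min(u_i,1-u_i).$$

Distances are taken in the norm $\|\cdot\|_\infty$, and "within $\delta$" means at distance less than $\delta$.

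## 3. A relaxed formulation

### 3.1. The relaxed problem

For $r>0$, let $\theta_r:\mathbb R^+\to[0,1[$ be continuous, with

$$\theta_r \text{ nondecreasing}, \tag{2a}$$

$$\theta_r(0)=0, \tag{2b}$$

$$\lim_{r\to0}\theta_r(x)=1\quad\text{for every }x>0. \tag{2c}$$

These are the assumptions (10) of [1], without differentiability.

**Example 3.1.** The functions considered in [1, 4] are

$$\theta^1_r(x)=\frac{x}{x+r},\qquad \theta_r^{W_k}(x)=1-e^{-(x/r)^k}\ \ (k>0),\qquad \theta_r^{log}(x)=\frac{\log(1+x)}{\log(1+x+r)}.$$

Put $\psi_r(x)=\theta_r(x)+\theta_r(1-x)\ge0$ for $x\in[0,1]$. The relaxed problem is

$$(\mathcal P_r)\qquad \min\{F(u)\mid u\in Q,\ \psi_r(u_i)\le1,\ i=1,\dots,N\}.$$

**Theorem 3.2.** *Assume that $F$ is continuous and that $\theta_r$ satisfies (2). Then $(\mathcal P_r)$ has a solution for every $r>0$. There is $\delta_0\in\,]0,1/2]$, depending only on $F$, such that whenever $0<\delta\le\delta_0$ and $\theta_r(\delta)>1/2$, every solution $u_r$ satisfies*

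$$\|u_r-[u_r]\|_\infty<\delta\qquad\text{and}\qquad [u_r]\in\mathcal S. \tag{3}$$

*In particular, $\operatorname{dist}(u_r,\mathcal S)\to0$ as $r\to0$.*

Since $\mathcal S$ is finite, this contains [1, Theorem 3.3]: the family $(u_r)$ has limit points as $r\to0$, and they all solve $(\mathcal P)$. If $\mathcal S=\{\bar u\}$, the whole family converges to $\bar u$.

### 3.2. Proof of Theorem 3.2

The feasible set of $(\mathcal P_r)$ is compact, and it contains $\mathbf C$ because $\psi_r(0)=\psi_r(1)=\theta_r(1)<1$. Hence solutions exist, and each solution satisfies $F(u_r)\le m$.

Since $F$ is continuous and $F>m$ on the finite set $\mathbf C\setminus\mathcal S$, we can choose $\delta_0\in\,]0,1/2]$ so that $F>m$ within $\delta_0$ of every point of that set.

Let $0<\delta\le\delta_0$ and $\theta_r(\delta)>1/2$. By monotonicity,

$$\psi_r(x)\ge2\theta_r(\delta)\qquad\text{for }\delta\le x\le1-\delta. \tag{4}$$

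So no coordinate of $u_r$ lies in $[\delta,1-\delta]$, that is, $u_r$ is within $\delta$ of $[u_r]$. As $F(u_r)\le m$, the choice of $\delta_0$ gives $[u_r]\in\mathcal S$. By (2c), for each $\delta\in\,]0,\delta_0]$ this applies to all sufficiently small $r$. □

**Remark 3.3.** For every function of Example 3.1, $r<\delta$ implies $\theta_r(\delta)>1/2$. For these functions, rounding is therefore exact and $\operatorname{dist}(u_r,\mathcal S)\le r$ as soon as $r<\delta_0$.

## 4. A penalized formulation

Let $\alpha(r)\ge0$ satisfy

$$(H1)\qquad \lim_{r\to0}\alpha(r)=+\infty.$$

The second method of [1] is

$$(\widetilde{\mathcal P}_r)\qquad \min_{u\in Q}\ G_r(u),\qquad G_r(u):=F(u)+\alpha(r)\sum_{i=1}^N\psi_r(u_i).$$

Solutions exist because $G_r$ is continuous and $Q$ is compact.

The proof of [1, Theorem 4.3] uses the inequality $\psi_r\ge\theta_r(1)$. It follows from the concavity assumed earlier in that paper, but not from (2) alone (see Section 5.2). We use the symmetry $\psi_r(x)=\psi_r(1-x)$ instead.

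**Theorem 4.1.** *Assume that $F$ is continuous and that (2) and $(H1)$ hold. For each $\delta>0$ and all sufficiently small $r$, every solution $u_r$ of $(\widetilde{\mathcal P}_r)$ satisfies (3). In particular, every limit point of $(u_r)$ as $r\to0$ solves $(\mathcal P)$.*

**Proof.** By continuity we may decrease $\delta$ so that $\delta\le1/2$ and $F(u')<F(u)$ whenever $u'\in Q$ is within $\delta$ of an optimal vertex and $u\in Q$ is within $\delta$ of a nonoptimal one. Set $\omega=\max_QF-\min_QF$. Take $r$ so small that $\alpha(r)>2\omega$ and $\theta_r(\delta)>3/4$, and let $u$ solve $(\widetilde{\mathcal P}_r)$.

Replacing $u_i$ by $0$ cannot decrease $G_r$, so

$$\psi_r(u_i)\le\theta_r(1)+\frac{\omega}{\alpha(r)}<\frac32<2\theta_r(\delta).$$

By (4), $u$ is within $\delta$ of $[u]$.

Pick $\bar u\in\mathcal S$, and form $u'$ from $u$ by replacing $u_i$ with $1-u_i$ wherever $[u]_i\ne\bar u_i$. Then $u'$ is within $\delta$ of $\bar u$. It has the same penalty as $u$, so $F(u)\le F(u')$. The choice of $\delta$ gives $[u]\in\mathcal S$. □

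### 4.1. Exactness of the penalty

Exact concave penalties for binary problems go back to Raghavachari [8] and were extended to nonlinear objectives in [3, 5, 6]; see [9] for recent work. In [1], exactness is obtained by making the whole of $G_r$ concave. This uses a $\mathcal C^2$ objective, $\mathcal C^2$ functions $\theta_r$ and

$$(H2)\qquad \lim_{r\to0}\ \alpha(r)\max_{0\le x\le1}\psi_r''(x)=-\infty.$$

We follow instead the classical idea of comparing the penalty with the distance to the feasible set (compare [2, Proposition 2.4.3]).

**Theorem 4.2.** *Assume (2) and $|F(u)-F(u')|\le L\|u-u'\|_1$ on $Q$. If $\psi_r$ is concave and*

$$\kappa_r:=2\alpha(r)\bigl(2\theta_r(1/2)-\theta_r(1)\bigr)>L,$$

*then $(\widetilde{\mathcal P}_r)$ and $(\mathcal P)$ have the same solutions. Under $(H1)$, the inequality $\kappa_r>L$ holds for all sufficiently small $r$.*

**Proof.** The concave function $\psi_r$ lies above its chords on $[0,1/2]$ and $[1/2,1]$, so

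$$\alpha(r)\bigl(\psi_r(x)-\theta_r(1)\bigr)\ge\kappa_r\min(x,1-x).$$

Summing over the coordinates and using the Lipschitz bound gives

$$G_r(u)\ge G_r([u])+(\kappa_r-L)\,\|u-[u]\|_1\qquad(u\in Q).$$

Thus rounding strictly improves every nonbinary point. On $\mathbf C$, the functions $G_r$ and $F$ differ by a constant, so the solution sets coincide. Finally, $2\theta_r(1/2)-\theta_r(1)\to1$ by (2c), so $(H1)$ gives $\kappa_r\to+\infty$. □

This contains [1, Theorem 4.7], since a $\mathcal C^1$ objective is Lipschitz on $Q$ and $(H2)$ makes $\psi_r$ concave for small $r$. It also applies to (1) without smoothing the total variation.

## 5. Examples

### 5.1. The whole family need not converge

The conclusion of [1, Theorem 3.3] is written $\lim_{r\to0}u_r=\bar u$. Without passing to a subsequence, this can fail for every choice of solutions, even when $F$ is smooth and strongly convex.

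Take $N=1$ and $\theta_r=\theta_r^1$, and write $t=x(1-x)$. Then

$$\psi_r(x)=\frac{2t+r}{t+r+r^2},$$

so the relaxed constraint is $t\le r^2$, as in [4, Lemma 3.2]. Define

$$g(x)=(2x-1)\,e^{-1/t}\cos(1/t)\quad\text{for }0<x<1,$$

and $g=0$ elsewhere. This function is $\mathcal C^\infty$ with compact support. Hence $F(x)=1-t+c\,g(x)$ is smooth, positive and strongly convex for a small fixed $c>0$. Here $\mathcal S=\{0,1\}$.

On $[0,1]$ we have $|g(x)|\le h(t):=\sqrt{1-4t}\;e^{-1/t}$, with $h(0)=0$. The function $h$ increases on $[0,1/5]$, because

$$\frac{h'(t)}{h(t)}=\frac1{t^2}-\frac2{1-4t}\ge25-10>0\qquad(0<t\le1/5).$$

Let $r_n^2=1/(n\pi)$ with $n\ge2$, so that $r_n^2<1/5$. Every feasible point of $(\mathcal P_{r_n})$ satisfies

$$F(x)\ge1-t-c\,h(t)\ge1-r_n^2-c\,h(r_n^2).$$

Equality holds throughout exactly when $t=r_n^2$ and $(-1)^n(2x-1)<0$. The solution is therefore unique and equals

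$$u_{r_n}=\frac12\Bigl(1-(-1)^n\sqrt{1-4r_n^2}\Bigr).$$

It tends to $0$ along even $n$ and to $1$ along odd $n$.

### 5.2. The assumptions on the penalty

For $\theta_r^{W_k}$ with $k>1$, we have $\psi_r'(0)=-\theta_r'(1)<0$, so $\psi_r$ takes values below $\theta_r(1)$. If $F$ is constant and $\alpha(r)>0$, no vertex solves $(\widetilde{\mathcal P}_r)$. Concavity therefore cannot simply be dropped from Theorem 4.2, although Theorem 4.1 still applies.

For $\theta_r^{W_1}$, the function used in the experiments of [1], we have $\psi_r''(1/2)=-2r^{-2}e^{-1/(2r)}$. So $(H2)$ fails whenever $\alpha(r)$ grows at most polynomially in $1/r$. This includes the choice $\alpha(r)=r^{-2}$ allowed in [1, Remark 4.4]. Since $\psi_r$ is concave, Theorem 4.2 nevertheless gives exactness for small $r$, for every Lipschitz objective and every $\alpha$ satisfying $(H1)$.
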